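# How Symmetric Measurements Slow Down Gradient Descent in Matrix Sensing: The Curse of Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Ding and Du proved that gradient descent (GD) recovers a positive semidefinite matrix $M^\star$ of rank $r$ exponentially faster with an over-parameterized product $FG^\top$ than with $XX^\top$. Their theorem needs near-isotropy on all low-rank matrices. This excludes symmetric measurement matrices, the usual model for a symmetric target. We show that the speed-up cannot be extended to that model, and we determine what governs the rate there.

First, with their algorithm and their imbalanced initialization, the loss after $T$ steps is $\Theta(1/T^2)$. This holds even at the exact rank, where $FG^\top$ is therefore exponentially *slower* than $XX^\top$. Second, we classify all models $XX^\top-YY^\top$ with $p$ and $q$ columns, a family containing both parameterizations. Let $s$ be $p-q$ minus the signature of $M^\star$. From almost every initial point, GD with a small constant step size $\eta$ converges linearly if $s=0$. If $s\ne0$ and the dimension is at least $p+q$, the squared residual is asymptotic to $\Lambda/(\eta T)^2$ with $\Lambda\ge |s|/(4(1+\delta))$, where $\delta<1/3$ is the restricted isometry constant. This bound on $\Lambda$ is optimal.

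## 1 Introduction

In matrix sensing, we observe $y_i=\langle A_i,M^\star\rangle$ for $i=1,\dots,m$ and seek the rank-$r$ matrix $M^\star\in\mathbb R^{n\times n}$. For $M^\star\succeq0$, Xiong, Ding and Du [1] compared two models of width $k>r$. They proved an $\Omega(1/T^2)$ lower bound for GD on $XX^\top$. For $FG^\top$, initialized at scale $\alpha$ with imbalanced factors, they proved the rate $\exp(-\Omega(\alpha^2T))$.

The second result assumes the restricted isometry property (RIP) on all low-rank matrices. Work on symmetric targets commonly takes the $A_i$ to be symmetric [2, 3, 4], and in phase retrieval and quadratic networks they have to be. Such measurements annihilate skew-symmetric matrices, so they fail this RIP. The difference looks harmless, since symmetrizing $A_i$ changes neither the data nor GD on $XX^\top$. We ask whether the speed-up survives it.

### 1.1 Setting 1: Symmetric Measurements with Asymmetric Parameterization

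We run GD on $\frac12\sum_i(\langle A_i,FG^\top\rangle-y_i)^2$ with $F,G\in\mathbb R^{n\times k}$. Only the symmetric part $\operatorname{sym}(FG^\top)$ is observed, so we measure the error of that part.

**Contribution 1: A Tight $\Omega(1/T^2)$ Lower Bound for Asymmetric Parameterization.**

**Theorem 1 (Informal).** *Let $M^\star\succeq0$ and $r\le k\le n/8$, and initialize as in [1]. With high probability,*
$$\|\operatorname{sym}(F_tG_t^\top)-M^\star\|_F^2\gtrsim \frac{r}{(\alpha^{-2}+\eta t)^2}\qquad\text{for all }t\ge0.$$
*After a logarithmic burn-in, an upper bound holds with the same dependence on $\alpha$, $\eta$ and $t$.*

At $k=r$, GD on $XX^\top$ converges linearly [3, 5], so the exponential separation is reversed.

**Technical Insight.** Put $X=(F+G)/2$ and $Y=(F-G)/2$. Then $\operatorname{sym}(FG^\top)=XX^\top-YY^\top$ has $k$ positive and $k$ negative directions, and the target uses $r$ of the positive ones. A spare positive and a spare negative direction can cancel each other quickly. The remaining $r$ negative directions have no partner and must shrink to zero, which is slow.

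### 1.2 Setting 2: Symmetric Measurements with Indefinite Parameterization

Now let $X$ have $p$ columns and $Y$ have $q$ columns. Let $M^\star$ have $r_+\le p$ positive and $r_-\le q$ negative eigenvalues. Define the *signature mismatch*
$$s=(p-q)-(r_+-r_-).$$

**Contribution 2: The Signature Decides the Rate.**

**Theorem 2 (Informal).** *Let $n\ge p+q$. From almost every initial point, GD with a small constant step size recovers $M^\star$. Convergence is linear if $s=0$. Otherwise the squared residual is asymptotic to $\Lambda/(\eta t)^2$, with $\Lambda\ge|s|/(4(1+\delta))$.*

Thus any excess of rank is compatible with a linear rate, while a signature that is off by one is not.

**Contribution 3: The Optimal Constant.** The bound on $\Lambda$ does not involve the initialization, the dimension or the condition number. We show that it is approached on open sets of initial points.

**Technical Insight.** We magnify the slow coordinates by $\sqrt{\eta t}$. They then follow a second gradient descent, with step sizes $1/t$, on an explicit quartic. This second process almost surely avoids strict saddles. Its second-order optimality condition gives both the dichotomy and the constant.

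## 2 Related Work

| Result | Measurements | Model | Initialization | Loss |
|---|---|---|---|---|
| [4] | symmetric | $XX^\top$, $k>r$ | local | $O(1/T^2)$ |
| [1] | full observation | $XX^\top$, $k\gg r$ | small random | $\Omega(\alpha^4/T^2)$ |
| [1] | RIP on all matrices | $FG^\top$, $k>r$ | small random | $e^{-\Omega(\alpha^2T)}$ |
| [7] | isotropic | $FG^\top$, balancing penalty | local | $O(1/T^2)$ |
| Theorem 4 | symmetric | $FG^\top$, $k\ge r$ | small random | $\Theta(1/T^2)$ |
| Theorem 5 | symmetric | $XX^\top-YY^\top$ | almost every | linear or $\Theta(1/T^2)$, by signature |

**Slowdown in Factorized Models.** Besides [1], the closest work is by Josz and Ouyang [6], who compute Kurdyka–Łojasiewicz exponents. For over-parameterized $XX^\top$ and a rank-deficient target, the exponent is $3/4$ at every minimizer. For $FG^\top$ under the full RIP, it is $1/2$ at almost every minimizer, and at all of them when $k=r$. Chen, Zhang and Zhang [7] add a balancing penalty and exhibit diagonal trajectories with a $1/T^2$ loss. Their rate is again linear at $k=r$.

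The $1/T^2$ rate is also known for quadratic networks with positive output weights [8]. Adaptive step sizes can overcome quartic growth [9], and our bounds concern constant step sizes only. We know of no earlier classification by signature.

**Techniques.** The variables $(F\pm G)/2$ appear in [10], and the approximate conservation law we use is of the type in [11]. The initial comparison with the power method follows [3]. Lemma 11 adapts an idea of Ha, Liu and Barber [12]. Rescaling a gradient trajectory near a degenerate limit is classical [13]. For saddle avoidance with constant and vanishing step sizes, see [14, 15].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{col}$ for the column space. All $A_i$ are symmetric, and $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$. The symmetric target has rank $r=r_++r_-\ge1$, nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and condition number $\kappa=\sigma_1/\sigma_r$. The orthogonal projector onto $\operatorname{col}M^\star$ is $P_\star$, and $P_\perp=I-P_\star$.

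**Definition 3 (Symmetric RIP).** $\mathcal A$ has the symmetric RIP of order $K$ with constant $\delta<1$ if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$$
for all symmetric $M$ of rank at most $K$.

By polarization, every symmetric $M$ of rank less than $K$ then satisfies
$$\|\mathcal A^*\mathcal A(M)-M\|\le\delta\|M\|_F.\tag{1}$$

**Indefinite Parameterization.** Put $N=p+q$, $Z=[X,Y]\in\mathbb R^{n\times N}$ and $J=\operatorname{diag}(I_p,-I_q)$. We always assume the symmetric RIP of order $2N$. Define
$$M=ZJZ^\top,\quad E=M-M^\star,\quad e=\mathcal A(E),\quad R=\mathcal A^*(e),\quad L(Z)=\tfrac14\|e\|^2.$$
With $\mathcal D_ZV=\mathcal A(VJZ^\top+ZJV^\top)$, we have
$$\nabla L=RZJ,\qquad \nabla^2L[V,V]=\tfrac12\|\mathcal D_ZV\|^2+\langle R,VJV^\top\rangle.\tag{2}$$
The GD update is
$$X_{t+1}=(I-\eta R_t)X_t,\qquad Y_{t+1}=(I+\eta R_t)Y_t,\tag{3}$$
and it gives
$$X_{t+1}^\top Y_{t+1}=X_t^\top Y_t-\eta^2X_t^\top R_t^2Y_t.\tag{4}$$
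If $\eta\|\nabla^2L\|\le1$ on the segment $[Z_t,Z_{t+1}]$, then
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\|\nabla L(Z_t)\|_F^2.\tag{5}$$

**The Two Standard Models.** The symmetric parameterization is the case $q=0$. In Setting 1, GD reads $F_{t+1}=F_t-\eta R_tG_t$ and $G_{t+1}=G_t-\eta R_tF_t$. In the variables $(F\pm G)/2$, this is exactly (3) with $p=q=k$.

## 4 Lower Bound for the Asymmetric Parameterization

### 4.1 A Toy Example

Let $M^\star=\operatorname{diag}(1,0)$, $k=1$ and $\delta=0$. For $F=(x,z)^\top$ and $G=(x,-z)^\top$,
$$FG^\top=\begin{pmatrix}x^2&-xz\\ xz&-z^2\end{pmatrix}.$$
A loss that saw the off-diagonal entries would contract $z$ geometrically. Symmetric measurements do not see them. GD preserves this form of $(F,G)$ and gives $z_{t+1}=z_t-\eta z_t^3$. Hence $z_t^4\sim1/(4\eta^2t^2)$ for small $z_0\ne0$.

### 4.2 Random Imbalanced Initialization

**Theorem 4.** *There are absolute constants $c_0,C_0,C_1,C_2>0$ with the following property. Let $M^\star\succeq0$, $r\le k\le n/8$, $\upsilon\in(0,1)$, $\alpha>0$ and $0\le\beta\le\alpha$. Let $F_0=\alpha\tilde F$ and $G_0=\beta\tilde G$, where all entries of $\tilde F,\tilde G$ are independent $\mathcal N(0,1/n)$. Put $\ell=\log(\sigma_1/\alpha^2)$ and assume*
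$$\alpha^2\le\sigma_1\Big(\frac{\upsilon}{n}\Big)^{C_0\kappa},\qquad \delta\sqrt k\le\frac{c_0}{\kappa\ell},\qquad \eta\le\frac{c_0}{\kappa^2\ell^2\sigma_1}.$$
*With probability at least $1-\upsilon-3e^{-n/800}$, the error $E_t=\operatorname{sym}(F_tG_t^\top)-M^\star$ satisfies:*

*(a) For every $t\ge0$, at least $r$ eigenvalues of $E_t$ are at most $-\dfrac1{200(\alpha^{-2}+\eta t)}$.*

*(b) For every $t\ge T_1=\lceil C_1\ell/(\eta\sigma_r)\rceil$, we have $\|E_t\|_F\le\dfrac{C_2\kappa\sqrt k}{\alpha^{-2}+\eta t}$.*

The choice $\beta=\alpha/3$ is the initialization of [1], and our step sizes include their range $\eta\lesssim\alpha^4/\sigma_1^3$. Part (a) also bounds the training loss and $\|F_tG_t^\top-M^\star\|_F$ from below.

**Proof Sketch.** By time $T_1$, the factor $X$ has learned the target up to an error of order $\alpha^2$, while $P_\perp Y$ has barely moved. Afterwards, the smallest singular value of $P_\perp Y$ obeys a perturbed, one-sided version of the toy recursion. Finally, $YY^\top+M^\star$ has rank $k+r$, and $XX^\top$ can cancel only $k$ of its directions. Appendix A gives the proof.

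## 5 Convergence of Indefinite Matrix Sensing

To cover every dimension, define
$$d_\star=\min(p-r_+,\,q-r_-),\qquad s_\star=\min\{|s|,\ \max(n-r-d_\star,0)\}.$$
If $n\ge N$, then $s_\star=|s|$.

Call a trajectory *stable* if it stays in a compact convex set on which $\eta\|\nabla^2L\|<1$. By Lemma 12, all trajectories from a given bounded set are stable once $\eta$ is small enough.

**Theorem 5.** *Let $\delta<1/3$ and $\eta>0$. For Lebesgue-almost every $Z_0$ with a stable trajectory, $Z_t$ converges to a solution of $ZJZ^\top=M^\star$, and the following hold.*

*(a) If $s_\star=0$, then $\|E_t\|_F$ decays geometrically.*

*(b) If $s_\star>0$, then $\Lambda=\lim_{t\to\infty}(\eta t)^2\|e_t\|^2$ exists, and*
$$\frac{s_\star}{4(1+\delta)}\le\Lambda<\infty.$$

*For $1/3\le\delta<1$, the same holds for almost every $Z_0$ whose trajectory is stable and has $L(Z_t)\to0$.*

**Theorem 6.** *Let $s_\star>0$, and let $\mathcal A$ be $\sqrt{1+\delta}$ times an isometry on symmetric matrices. For every small enough $\eta$ and every $\varepsilon>0$, there is a nonempty open set of initial points whose trajectories are stable and satisfy $\Lambda\le(1+\varepsilon)\,s_\star/(4(1+\delta))$.*

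The proofs are in Appendices B and C. Unlike Theorem 4, Theorem 5 is asymptotic: it gives neither a burn-in time nor the ratio of the geometric decay.

**Asymmetric Parameterization.** For $M^\star\succeq0$, we get $s_\star=\min\{r,\max(n-k,0)\}$. The linear rate returns only at the full width $k\ge n$. If instead $r_+=r_-$, it holds at every admissible width.

The exceptional null set cannot be removed. The diagonal toy example of [1] has symmetric residuals, so it still converges linearly.

**Imbalance Can Hurt.** Let $k=r=1$, $n\ge2$ and $\delta=0$. Appendix C shows that, almost surely,
$$\Lambda=\frac14+\frac{(\|F_\infty\|^2-\|G_\infty\|^2)^2}{16\sigma_1^2}.\tag{6}$$

**Symmetric Parameterization.** For $q=0$ and $r<k\le n$, we get $s_\star=k-r$. The lower bound in [1] needs full observation and $k$ above a polynomial in $r\kappa$, and it carries a factor $\alpha^4/n^2$. Asymptotically, Theorem 5 removes all three restrictions.

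**Quadratic Networks.** Suppose $\ker\mathcal A$ contains no nonzero symmetric matrix of rank at most $2N$. By compactness, a multiple of $\mathcal A$ satisfies Definition 3. With $A_i=a_ia_i^\top$, the last sentence of Theorem 5 then covers two-layer quadratic networks with $p$ output weights fixed at $+1$ and $q$ fixed at $-1$.

## 6 A Simple Way to Restore the Speed-Up

The skew part of $M^\star$ is known to be zero, so the missing measurements require no new data.

**Proposition 7.** *Suppose $\mathcal A$ has the symmetric RIP of order $4k+2$. Then*
$$\tfrac12\|\mathcal A(FG^\top)-y\|^2+\tfrac18\|FG^\top-GF^\top\|_F^2$$
*is the sensing loss of an operator with the RIP, for the same $\delta$, on all matrices of rank at most $2k+1$.*

*Proof.* Use the operator $B\mapsto(\mathcal A(\operatorname{sym}B),\,B-\operatorname{sym}B)$. The symmetric and skew parts of $B$ are orthogonal, and $\operatorname{rank}(\operatorname{sym}B)\le2\operatorname{rank}B$. ∎

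The linear convergence theorems of [1] therefore apply to the penalized loss, under their hypotheses.

## 7 Conclusion

With symmetric measurements, the signature of the model decides whether GD converges linearly. For a positive semidefinite target, $FG^\top$ misses the correct signature by $r$ at every width. The speed-up of [1] thus relies on observing the skew part of $FG^\top$, and imbalance cannot replace that information.

# Appendix

## A Proof of Theorem 4

### A.1 Initialization

The letter $C$ denotes absolute constants. We first fix $C_1$ large, then $C_0$ large and $c_0$ small. We have $\alpha/\sqrt{\sigma_1}=e^{-\ell/2}$ and $\ell\ge C_0\kappa\log(n/\upsilon)$. Hence $\alpha/\sqrt{\sigma_1}$ times any fixed polynomial in $\kappa,k,\ell$ is as small as needed.

Put $\psi=4\delta\sqrt k\sigma_1+4\alpha^2+C\eta\sigma_1^2$. The hypotheses give
$$\psi\le\sigma_r/1000,\qquad \eta\psi T_1\le1/100.$$
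By (1) and (2), both $\|R\|$ and $\|\nabla^2L\|$ are at most $C\sigma_1$ when $\|Z\|^2\le5\sigma_1$. So (5) holds whenever $\|Z_t\|^2\le4\sigma_1$.

Let $\tilde M=\mathcal A^*\mathcal A(M^\star)$, and let $\tilde U$ hold its top $r$ orthonormal eigenvectors. By (1), $\|\tilde M-M^\star\|\le\psi$. Hence $\|P_\perp\tilde U\|\le\psi/(\sigma_r-\psi)\le1/100$.

Each of $X_0,Y_0$ has independent centered Gaussian entries with a common variance in $[\alpha^2/(4n),\alpha^2/(2n)]$. With the stated probability,
$$\|X_0\|\le\alpha,\quad \|Y_0\|\le\alpha,\quad \sigma_k(P_\perp Y_0)\ge\frac\alpha4,\quad \sigma_r(\tilde U^\top X_0)\ge\frac{\upsilon\alpha}{2n^2}.\tag{7}$$
The first three are the standard Gaussian singular value bounds with deviation $\sqrt n/20$.

For the fourth, take an $r\times r$ standard Gaussian matrix. With probability at least $1-\upsilon$, each column is at distance at least $\upsilon/r$ from the span of the others. Its inverse then has Frobenius norm at most $r^{3/2}/\upsilon$. The rest of the proof is deterministic.

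### A.2 Bounds up to Time $T_1$

We prove by induction that, for $t\le T_1$,
$$\|X_t\|^2\le2\sigma_1,\qquad\|Y_t\|\le2\alpha,\qquad\|P_\perp(Y_t-Y_0)\|\le\alpha/10.\tag{8}$$
Assume (8) up to time $t$. By (1), we can write $R_t=X_tX_t^\top-M^\star+\Psi_t$ with $\|\Psi_t\|\le4\delta\sqrt k\sigma_1+4\alpha^2$. With $x=\|X_t\|$, it follows that
$$\|X_{t+1}\|\le x\big(1-\eta x^2+\eta(\sigma_1+\psi)\big).\tag{9}$$
The right side is increasing for $0\le x\le\sqrt{2\sigma_1}$, so it is at most $\sqrt{2\sigma_1}$.

By (4), $\|X_t^\top Y_t\|\le\alpha^2+C\eta^2T_1\sigma_1^{5/2}\alpha$. Also,
$$Y_{t+1}=(I-\eta M^\star)Y_t+\eta X_t(X_t^\top Y_t)+\eta\Psi_tY_t.$$
Summed over all steps so far, the norms of the last two terms are at most
$$\alpha\big(CC_1\kappa\ell\,\alpha/\sqrt{\sigma_1}+CC_1^2\kappa^2\ell^2\eta\sigma_1+1/50\big)\le\alpha/10.$$
Since $\|I-\eta M^\star\|\le1$ and $P_\perp M^\star=0$, the induction closes.

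### A.3 Phase 1: Growth of the Signal

Put $W_t=X_tX_t^\top$ and $B_t=(I-\eta R_t)(I+2\eta W_t)^{1/2}$. For $t\le T_1$,
$$W_{t+1}=B_t\,h(W_t)\,B_t^\top,\qquad \|B_t-I-\eta M^\star\|\le\eta\psi,$$
where $h(W)=W(I+2\eta W)^{-1}$. On positive semidefinite matrices, $h$ is operator monotone and $h(W)\preceq W$.

Let $\mathcal K=\{v:\|P_\perp v\|\le\|P_\star v\|/20\}$. For $v\in\mathcal K$,
$$\|P_\star B_tv\|\ge(1+\eta\sigma_r-2\eta\psi)\|P_\star v\|,\qquad\|P_\perp B_tv\|\le(\tfrac1{20}+2\eta\psi)\|P_\star v\|.$$
Thus $B_t\mathcal K\subseteq\mathcal K$. Estimating $v^\top B_tv$ also gives $\|B_tv\|\ge(1+\eta\sigma_r/2)\|v\|$ on $\mathcal K$.

**At most $r$ directions grow.** Let $S_t=B_{t-1}\cdots B_0$. This matrix is invertible, and $W_t\preceq S_tW_0S_t^\top$.

Take $v\ne0$ with $P_\star S_tv=0$. By invariance of the cone, no $S_iv$ with $i\le t$ lies in $\mathcal K$, so $\|S_iv\|\le21\|P_\perp S_iv\|$. Hence $\|P_\perp S_{i+1}v\|\le(1+21\eta\psi)\|P_\perp S_iv\|$, and $\|S_tv\|\le2\|v\|$. This holds on a subspace of codimension $r$, so
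$$\lambda_{r+1}(W_t)\le4\alpha^2\qquad(t\le T_1).\tag{10}$$

**Entering the cone.** Choose $T_0=\lceil C\log(n/\upsilon)/(\eta\sigma_r)\rceil\le T_1/3$ so that $(1+\eta\sigma_r/2)^{T_0}\ge600n^2/\upsilon$. Put $\omega=(1+2\eta\sigma_1)^{T_0}\le(n/\upsilon)^{C\kappa}$. By (9), $\|X_t\|\le\omega\alpha$ for $t\le T_0$.

Since $X_{t+1}=(I+\eta\tilde M)X_t-\eta\mathcal A^*\mathcal A(M_t)X_t$, we obtain
$$\|X_{T_0}-(I+\eta\tilde M)^{T_0}X_0\|\le8\eta T_0\,\omega^4\alpha^3\le\alpha.$$
Let $a$ be a unit vector in the row space of $\tilde U^\top X_0$. By (7), $X_{T_0}a$ is a vector of $\operatorname{col}\tilde U$ of norm at least $300\alpha$, plus an error of norm at most $3\alpha$. It therefore lies in $\mathcal K$ and has norm at least $\alpha$. So $W_{T_0}\succeq\alpha^2\Pi_{T_0}$, where $\Pi_{T_0}$ projects onto an $r$-dimensional subspace of $\mathcal K$.

**Growth in the cone.** Let $\Pi_{t+1}$ project onto $B_t\operatorname{col}\Pi_t$. If $W_t\succeq w\Pi_t$ with $0<w\le\sigma_r/4$, then
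$$W_{t+1}\succeq\frac{(1+\eta\sigma_r/2)^2w}{1+2\eta w}\,\Pi_{t+1}\succeq(1+\eta\sigma_r/2)\,w\,\Pi_{t+1}.$$
For $C_1$ large, this gives
$$W_t\succeq(\sigma_r/4)\,\Pi_t\qquad(2T_1/3\le t\le T_1).\tag{11}$$

### A.4 Phase 2: Linear Decay to the Initialization Scale

Let $2T_1/3\le t\le T_1$, and let $I-Q$ project onto the top $r$ eigenvectors of $Z_tZ_t^\top$. By (8), (10) and (11), Lemma 8 applies with $\tau_0=8\alpha^2$ and $\tau_1=\sigma_r/4$.

Moreover, $\|Q\Pi_t\|^2\le\tau_0/\tau_1$. Every unit vector of $\operatorname{col}M^\star$ is within $1/20$ of a vector of $\operatorname{col}\Pi_t$. Hence $\|P_\star Q\|\le1/20+2\|Q\Pi_t\|$, and Lemma 8 gives
$$\|QE_tQ\|_F\le C\kappa\sqrt k\alpha^2+\|E_t\|_F/15.$$
While $\|e_t\|$ exceeds a large constant times $\kappa\sqrt k\alpha^2$, the first inequality of Lemma 8 yields $\|\nabla L(Z_t)\|_F\ge\sqrt{\sigma_r}\|e_t\|/16$. The residual norm is nonincreasing and starts below $C\sqrt k\sigma_1$. So (5) gives, for $C_1$ large,
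$$\|e_{T_1}\|\le C\kappa\sqrt k\alpha^2.$$

### A.5 Phase 3: The Slow Tail

Put $u_t=\alpha^{-2}+\eta(t-T_1)$ for $t\ge T_1$. Apply Lemma 9 with $b=4\kappa$, so that $\Gamma\le C\kappa\sqrt k$. It bounds the path length after $T_1$ by $C\kappa\sqrt k\alpha$, so $\|Z_t\|^2\le4\sigma_1$ persists by induction. We obtain
$$\|E_t\|_F\le\frac{C\kappa\sqrt k}{u_t},\qquad\sum_{i\ge t}\eta\|\nabla L(Z_i)\|_F\le\frac{C\kappa\sqrt k}{\sqrt{u_t}},\qquad\|Y_t\|\le C\kappa\sqrt k\alpha.\tag{12}$$
Since $\eta T_1\le\alpha^{-2}/2$, this proves (b).

The identity $RP_\star=R(M-E)(M^\star)^+$ gives $\|RP_\star\|\le(\|\nabla L\|_F\|Z\|+2\|E\|_F^2)/\sigma_r$. By (12) and (1),
$$\phi_t:=\sum_{i\ge t}\eta\|R_iP_\star\|\|Y_i\|\le\frac{C\kappa^3k\alpha}{\sqrt{\sigma_1u_t}}\le\frac1{50\sqrt{u_t}},\qquad\|R_t-E_t\|\le\frac1{50u_t}.$$
Write $\bar Y_t=P_\perp Y_t$ and $\mu_t=\sigma_k(\bar Y_t)$. Then
$$\bar Y_{t+1}=(I+\eta P_\perp R_tP_\perp)\bar Y_t+\eta P_\perp R_tP_\star Y_t,\qquad P_\perp R_tP_\perp\succeq-\bar Y_t\bar Y_t^\top-\frac{I}{50u_t}.$$
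Apply $(I+S)^2\succeq I+2S$, valid for symmetric $S$, to the Gram matrix of the first term. Using $\sqrt x\ge x$ on $[0,1]$, we get
$$\mu_{t+1}\ge\mu_t\Big(1-\frac{\eta}{25u_t}-2\eta\mu_t^2\Big)-(\phi_t-\phi_{t+1}).$$
The right side is increasing in $\mu_t$ over the range allowed by (12).

We claim that $\mu_t\ge u_t^{-1/2}/10+\phi_t$. This threshold is at most $0.12\,u_t^{-1/2}$. By (7) and (8), $\mu_t\ge0.15\alpha$ for $t\le T_1$, which gives the base case. The inductive step follows from
$$0.12\,\big(\tfrac1{25}+2\cdot0.12^2\big)\,\eta u_t^{-3/2}\le\tfrac1{40}\eta u_t^{-3/2}\le\tfrac1{10}\big(u_t^{-1/2}-u_{t+1}^{-1/2}\big).$$
Hence $\mu_t^2\ge1/(100(\alpha^{-2}+\eta t))$ for all $t\ge0$.

Write $M^\star=U_\star U_\star^\top$ with $U_\star\in\mathbb R^{n\times r}$. Since $\|Y_t\|\le\sqrt{\sigma_r}/2$, every unit vector $(a,b)$ satisfies
$$\|Y_ta+U_\star b\|\ge\max\{\mu_t\|a\|,\ \sqrt{\sigma_r}\|b\|-\|Y_t\|\|a\|\}\ge\mu_t/\sqrt2.$$
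So $\operatorname{col}[Y_t,U_\star]$ has dimension $k+r$ and meets $\ker X_t^\top$ in dimension at least $r$. On this intersection,
$$v^\top E_tv=-\|[Y_t,U_\star]^\top v\|^2\le-\mu_t^2\|v\|^2/2.$$
This proves (a). ∎

## B Proof of Theorem 5

### B.1 Preliminaries

Let $\Phi(Z)=Z-\eta\nabla L(Z)$ and $\mathcal O=\{Z:\eta\|\nabla^2L(Z)\|<1\}$. The map $\Phi$ is a local diffeomorphism on $\mathcal O$. So the initial points whose stable trajectories ever visit a given null set form a null set. We use three classical facts.

**(F1) Łojasiewicz inequality** (see [16]). Fix a polynomial $g$, a compact set and a number $g_0$. For some $\chi\in[1/2,1)$ and $C$, we have $|g-g_0|^\chi\le C\|\nabla g\|$ at all points of the set where $|g-g_0|$ is small enough. Also, a bounded GD trajectory satisfying (5) converges to a critical point.

**(F2) Saddle avoidance** [14]. Suppose the Hessian at a critical point in $\mathcal O$ has a negative eigenvalue. Then, for some neighborhood of that point, the points whose orbits stay in the neighborhood form a null set.

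**(F3) Center manifold and stable foliation** [17, 18]. Let $\bar Z$ be a fixed point of a smooth map $\Phi$, with $D\Phi(\bar Z)$ symmetric and of spectrum in $(0,1]$. There is a $C^6$ submanifold $\mathcal W$ through $\bar Z$, tangent to the $1$-eigenspace, and a $C^6$ submersive retraction $\pi$ from a neighborhood $\mathcal U$ onto $\mathcal W$, such that:

- $\pi(\Phi(Z))=\Phi(\pi(Z))$ whenever $Z,\Phi(Z)\in\mathcal U$;
- $\|Z_t-\pi(Z_t)\|_F$ decays geometrically along every orbit that stays in $\mathcal U$.

By (F1), a stable trajectory converges to a critical point $Z_\infty\in\mathcal O$. If $\delta<1/3$, then Lemma 11, (F2) and a countable cover show that $L(Z_\infty)=0$ almost surely.

It remains to treat stable trajectories with $L(Z_\infty)=0$, for any $\delta<1$. For these, Lemma 9 gives
$$\|Z_t-Z_\infty\|_F=O(t^{-1/2}).\tag{13}$$

### B.2 Step 1: Reduction to the Slow Coordinates

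Let $\mathcal M_\rho$ be the set of global minimizers of rank $\rho$. By Lemma 10, it is a manifold, and $\ker\nabla^2L(\theta)=\ker\mathcal D_\theta$ has constant dimension on it. Let $\mathcal N_\theta$ be the orthogonal complement of $T_\theta\mathcal M_\rho$ in this kernel.

Apply (F3) at $\bar Z\in\mathcal M_\rho\cap\mathcal O$, shrinking $\mathcal U$ as needed. Countably many such neighborhoods cover $\mathcal M_\rho\cap\mathcal O$. We may therefore fix one and assume $Z_\infty\in\mathcal M_\rho\cap\mathcal U$.

Every $\theta\in\mathcal M_\rho\cap\mathcal U$ is a fixed point, so it lies in $\mathcal W$. The space $T_\theta\mathcal W$ is invariant under $\nabla^2L(\theta)$ and close to $\ker\nabla^2L(\bar Z)$. The kernel dimension is constant, so $T_\theta\mathcal W=\ker\mathcal D_\theta$. The projection $D\pi(\theta)$ onto this space commutes with $\nabla^2L(\theta)$, so it is orthogonal.

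If $\mathcal N_\theta=0$, then $\mathcal W=\mathcal M_\rho$ near $\bar Z$, and (F3) gives geometric convergence. By Lemma 10, this happens only if $\rho=n$ or $s=0$. In both cases $s_\star=0$.

Assume from now on that $\mathcal N_\theta\ne0$. We show that, outside a null set, $s_\star>0$ and conclusion (b) holds. This will prove both parts of the theorem.

Choose a smooth orthonormal frame $O_\theta$ of $\mathcal N_\theta$, and use the chart $(\theta,\xi)\mapsto Z=\pi(\theta+O_\theta\xi)$ on $\mathcal W$. We identify $\theta$ with its local coordinates. Let $\mathcal P_\theta$ project onto the range of $\mathcal D_\theta$. With $V=O_\theta\xi$, define
$$\bar e_\theta(\xi)=(I-\mathcal P_\theta)\mathcal A(VJV^\top),\qquad f_\theta(\xi)=\tfrac14\|\bar e_\theta(\xi)\|^2.$$
We have $Z-\theta=V+O(\|\xi\|^2)$ and the exact identities
$$e=\mathcal D_\theta(Z-\theta)+\mathcal A\big((Z-\theta)J(Z-\theta)^\top\big),\qquad\nabla L=\tfrac12\mathcal D_\theta^*e+R(Z-\theta)J.$$
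So $e$ and $\nabla L$ are $O(\|\xi\|^2)$.

The points $Z$ and $\Phi(Z)$ lie on $\mathcal W$ within $O(\|\xi\|)$ of $\theta$. Their chord thus makes an angle $O(\|\xi\|)$ with $\ker\mathcal D_\theta$. Since $\mathcal D_\theta^*e$ is orthogonal to that kernel, it is $O(\|\xi\|^3)$, and so is $\mathcal P_\theta e$. Consequently,
$$e=\bar e_\theta(\xi)+O(\|\xi\|^3),\qquad\nabla L=O(\|\xi\|^3),\qquad O_\theta^*\nabla L=\nabla f_\theta(\xi)+O(\|\xi\|^4).\tag{14}$$
In the chart, $\Phi$ therefore reads
$$\theta^+=\theta+O(\|\xi\|^3),\qquad\xi^+=\xi-\eta\nabla f_\theta(\xi)+O(\|\xi\|^4).$$
The remainders are $C^6$. Their $\theta$-derivatives vanish to the same order in $\xi$, and their $\xi$-derivatives vanish to one order less.

For large $t$, let $(\theta_t,\xi_t)$ be the coordinates of $\pi(Z_t)$. Put
$$w_t=\sqrt{\eta t}\,\xi_t,\qquad g_\theta(w)=f_\theta(w)-\tfrac14\|w\|^2.$$
Since $f_\theta$ is homogeneous of degree four,
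$$\theta_{t+1}=\theta_t+O(t^{-3/2}),\qquad w_{t+1}=w_t-\tfrac1t\nabla g_{\theta_t}(w_t)+O(t^{-3/2}).\tag{15}$$
Both remainders are functions of $(\theta_t,w_t)$, and they are $O(t^{-3/2})$ in $C^1$ norm for bounded $w_t$. By (13), $w_t$ is bounded and $\theta_t-\theta_\infty=O(t^{-1/2})$, where $\theta_\infty=Z_\infty$.

### B.3 Step 2: The Rescaled Iterates Converge

Put $g=g_{\theta_\infty}$ and $a_t=\|\nabla g(w_t)\|$. By (15), $w_{t+1}=w_t-\nabla g(w_t)/t+O(t^{-3/2})$. Hence
$$g(w_{t+1})\le g(w_t)-\frac{a_t^2}{2t}+O(t^{-2}).$$
For a large constant $C'$, the bounded sequence $H_t=g(w_t)+C'/t$ then satisfies
$$H_t-H_{t+1}\ge\frac{(a_t+t^{-1/2})^2}{4t}.$$
Let $H_\infty$ be its limit. By (F1), $(H_t-H_\infty)^\chi\le C(a_t+t^{-1/2})$ for large $t$. Concavity gives
$$(H_t-H_\infty)^{1-\chi}-(H_{t+1}-H_\infty)^{1-\chi}\ge c\,\frac{a_t+t^{-1/2}}{t}\ge c'\|w_{t+1}-w_t\|.$$
Thus $w_t$ has a limit $w_\infty$. Since $\sum a_t/t<\infty$, this limit is a critical point of $g$. By (14) and (F3),
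$$\eta t\,e_t\to\bar e:=\bar e_{\theta_\infty}(w_\infty),\qquad\text{so}\quad\Lambda=\|\bar e\|^2.\tag{16}$$

### B.4 Step 3: The Rescaled Iterates Avoid Saddles

Suppose $\nabla^2g_{\bar\theta}(\bar w)$ has negative eigenvalues, all at most $-\gamma<0$. Let $P_-$ project onto the span of their eigenvectors. Consider two solutions of (15) that stay in the $\varepsilon$-ball around $(\bar\theta,\bar w)$ for all $t\ge t_0$, where $t_0\ge\varepsilon^{-4}$ is large. Put
$$u_t=\|P_-(w_t-w_t')\|,\qquad v_t=\|(I-P_-)(w_t-w'_t)\|+\varepsilon^{-1}\|\theta_t-\theta_t'\|.$$
The mean value theorem gives
$$u_{t+1}\ge\Big(1+\frac\gamma t\Big)u_t-\frac{C\varepsilon}t(u_t+v_t),\qquad v_{t+1}\le v_t+\frac{C\varepsilon}t(u_t+v_t),$$
with $C$ independent of $\varepsilon$.

Fix a small $\varepsilon\le\gamma/(4C)$. If $u_{t_0}>v_{t_0}$, then by induction $u_t>v_t$ and $u_{t+1}\ge(1+\gamma/(2t))u_t$ for all $t\ge t_0$. This forces $u_t\to\infty$, which is impossible.

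Hence $u_{t_0}\le v_{t_0}$ for every such pair. The possible states at time $t_0$ thus lie on a Lipschitz graph of positive codimension. This graph is null in $\mathcal W$, and its preimage under the submersion $\pi$ is null.

Cover all such points $(\bar\theta,\bar w)$ by countably many of these open balls, and take the union over $t_0$. We conclude that $\nabla^2g(w_\infty)\succeq0$ outside a null set of initial points.

### B.5 Step 4: The Second-Order Condition

Use the notation of Lemma 10 at $\theta=Z_\infty$. It identifies $w_\infty$ isometrically with a matrix $z=[z_1,\dots,z_\nu]$ whose columns lie in $\operatorname{col}Q$. With $\hat J=\operatorname{diag}(j_1,\dots,j_\nu)$,
$$g(z)=\tfrac14\|(I-\mathcal P_\theta)\mathcal A(z\hat Jz^\top)\|^2-\tfrac14\|z\|_F^2.$$
Put $\bar R=\mathcal A^*(\bar e)$. It is orthogonal to every symmetric $B$ with $QBQ=0$, so $\bar R=Q\bar RQ$. The first-order condition is therefore
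$$j_i\bar Rz_i=z_i/2\qquad(1\le i\le\nu).\tag{17}$$
Let $x$ have columns in $\operatorname{col}Q$, with $x\hat Jz^\top$ skew-symmetric. The second-order condition in the direction $x$ is
$$\sum_ij_i\,x_i^\top\bar Rx_i\ge\tfrac12\|x\|_F^2.\tag{18}$$

**All $j_i$ have the same sign.** Suppose $j_1>0>j_2$. Take $x_1=-j_2z_2$, $x_2=j_1z_1$, and all other columns zero. Then $x\hat Jz^\top$ is skew-symmetric. By (17), the left side of (18) equals
$$\tfrac12j_1j_2(\|z_1\|^2+\|z_2\|^2)\le0.$$
So $z_1=z_2=0$. This applies to every pair of opposite signs, hence $z=0$. But $\nabla^2g(0)=-I/2$, a contradiction.

Lemma 10 now gives $\rho=r+d_\star$ and $\nu=|s|$. Therefore $s_\star=\min(\nu,n-\rho)>0$.

**The constant.** Replacing $(J,M^\star)$ by $(-J,-M^\star)$ leaves $L$ unchanged, so assume all $j_i\in(0,1]$. We claim that $v^\top\bar Rv\ge\|v\|^2/2$ on a subspace of dimension $s_\star$.

- If $z$ has rank $\nu$, then by (17) $\operatorname{col}z$ is spanned by eigenvectors of $\bar R$ with eigenvalues at least $1/2$.
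- Otherwise, choose a unit vector $c$ with $z\hat Jc=0$, and take $x=vc^\top$ in (18). Since $0<c^\top\hat Jc\le1$, the inequality holds for all $v\in\operatorname{col}Q$.

Let $P$ project onto such a subspace. Then
$$\frac{s_\star}2\le\langle\bar R,P\rangle=\langle\bar e,\mathcal A(P)\rangle\le\|\bar e\|\sqrt{(1+\delta)s_\star}.$$
Together with (16), this proves (b). ∎

## C Proof of Theorem 6

Write $M^\star=U_+U_+^\top-U_-U_-^\top$ with $U_\pm\in\mathbb R^{n\times r_\pm}$. Let $B\in\mathbb R^{n\times d_\star}$ have orthonormal columns orthogonal to $\operatorname{col}M^\star$. Define $\bar Z$ by $\bar X=[U_+,B,0]$ and $\bar Y=[U_-,B,0]$. This minimizer has the maximal rank $r+d_\star$, and all its $j_i$ equal $\operatorname{sign}(s)$.

Let $\eta\|\nabla^2L(\bar Z)\|<1$. By the length bound in Lemma 9, trajectories that start near $\bar Z$ are stable and converge to minimizers near $\bar Z$. These minimizers have the same rank as $\bar Z$, so their $|j_i|$ are as close to $1$ as we wish.

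Equations (16) and (17) hold for every such trajectory. Since $\mathcal A$ is a scaled isometry,
$$\bar R=(1+\delta)z\hat Jz^\top,\qquad\Lambda=\|\bar R\|_F^2/(1+\delta).$$
So $\bar R$ has rank at most $s_\star$. By (17), its nonzero eigenvalues are among the numbers $1/(2j_i)$. Hence $\Lambda\le s_\star/(4(1+\delta)\min_ij_i^2)$. ∎

To derive (6), note that $F_\infty=au$ and $G_\infty=bu$ for a unit vector $u$, with $|ab|=\sigma_1$. The kernel of $Z_\infty$ is spanned by $(a-b,-a-b)$, so $|j_1|=2\sigma_1/(a^2+b^2)$. Almost surely $z\ne0$, and then $\Lambda=1/(4j_1^2)$.

## D Technical Lemmas

**Lemma 8.** *Let $Q$ be an orthogonal projector with $\|QZ\|^2\le\tau_0$ and $ZZ^\top\succeq\tau_1(I-Q)$, where $\tau_1>0$. Then*
$$\|e\|^2\le2\tau_1^{-1/2}\|\nabla L\|_F\|E\|_F+\sqrt2\,\|e\|\,\|QEQ\|_F,$$
$$\|QEQ\|_F\le\sqrt N\tau_0\Big(1+\frac{\|Z\|^2}{\sigma_r}\Big)+\Big(\|P_\star Q\|+\frac{\sqrt{\tau_0}\|Z\|}{\sigma_r}\Big)\|E\|_F.$$

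*Proof.* Write $\|e\|^2=\langle R-QRQ,E\rangle+\langle e,\mathcal A(QEQ)\rangle$. The first inequality follows from the RIP and
$$\|R-QRQ\|_F\le2\|R(I-Q)\|_F\le2\tau_1^{-1/2}\|RZ\|_F.$$
For the second, use $QM^\star Q=Q(M-E)P_\star Q$ and $P_\star Q=(M^\star)^+(M-E)Q$. They give
$$QEQ=QMQ-QM(M^\star)^+MQ+QM(M^\star)^+EQ+QEP_\star Q.$$
Now apply $\|QMQ\|\le\tau_0$, $\|QM\|\le\sqrt{\tau_0}\|Z\|$ and $\operatorname{rank}M\le N$. ∎

**Lemma 9.** *Let $b\ge1$, $c=\sqrt{1-\delta}/15$ and $\Gamma=240b\sqrt N/(1-\delta)$. Suppose that $\|Z_t\|^2\le b\sigma_r$, that $0<\|E_t\|_F\le c\sigma_r$, and that (5) holds. Then*
$$\frac1{\|e_{t+1}\|}\ge\frac1{\|e_t\|}+\frac\eta\Gamma,\qquad\eta\|\nabla L(Z_t)\|_F\le2\sqrt\Gamma\big(\|e_t\|^{1/2}-\|e_{t+1}\|^{1/2}\big).$$

*Proof.* Drop the index $t$. Put $\tau_0=\tau_1=c\|E\|_F/(b\sqrt N)$, and let $Q$ be the spectral projector of $ZZ^\top$ for eigenvalues at most $\tau_0$. Then $\sqrt{\tau_0}\|Z\|/\sigma_r\le c$. The formula for $P_\star Q$ above gives $\|P_\star Q\|\le2c$.

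By Lemma 8, $\|QEQ\|_F\le5c\|E\|_F\le\|e\|/3$, and then
$$\|\nabla L\|_F^2\ge\frac{\tau_1\|e\|^4}{16\|E\|_F^2}\ge\frac{\|e\|^3}\Gamma.$$
Inserting this in (5) gives $\|e_{t+1}\|\le\|e_t\|(1-\eta\|e_t\|/\Gamma)$, which implies the first claim. The second follows from the same two inequalities and the concavity of $x^{1/4}$. ∎

**Lemma 10.** *Let $\theta\in\mathcal M_\rho$ and $d=\rho-r$, and let $Q$ project onto $(\operatorname{col}\theta)^\perp$.*

*(a) The compression of $J$ to $\ker\theta$ has $p-r_+-d$ positive and $q-r_--d$ negative eigenvalues. In particular, $d\le d_\star$. Denote these nonzero eigenvalues by $j_1,\dots,j_\nu\in[-1,1]$, with orthonormal eigenvectors $b_1,\dots,b_\nu$.*

*(b) The set $\mathcal M_\rho$ is a smooth submanifold. The range of $\mathcal D_\theta$ is $\mathcal A\{B=B^\top:QBQ=0\}$, and it has constant dimension on $\mathcal M_\rho$.*

*(c) We have $\mathcal N_\theta=\{\sum_iz_ib_i^\top J:\ z_i\in\operatorname{col}Q\}$. For $V=\sum_iz_ib_i^\top J$, we have $\|V\|_F=\|z\|_F$ and $VJV^\top=\sum_ij_iz_iz_i^\top$.*

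*Proof.* (a) Since $\theta J\theta^\top=M^\star$, the form $J$ has inertia $(r_+,r_-,d)$ on $\operatorname{col}\theta^\top$. By the Witt decomposition, its $J$-orthogonal complement $J\ker\theta$ has inertia $(p-r_+-d,\ q-r_--d,\ d)$. Multiplication by $J$ preserves the form, so $\ker\theta$ has the same inertia.

(b) The matrices $VJ\theta^\top+\theta JV^\top$ fill the space $\{B=B^\top:QBQ=0\}$. This space has dimension $\rho(\rho+1)/2+\rho(n-\rho)$. Its elements have rank at most $2N$, so $\mathcal A$ is injective on it.

The matrices with $\operatorname{rank}Z=\rho$ and $\operatorname{rank}(P_\perp Z)=d$ form a manifold of dimension $\rho N+d(n-\rho)$. It contains $\mathcal M_\rho$, and $\operatorname{col}M^\star\subseteq\operatorname{col}Z$ on it. Within it, $\mathcal M_\rho$ is defined by $U^\top EU=0$, where $U$ is an orthonormal basis depending smoothly on $\operatorname{col}Z$. Variations that preserve $\operatorname{col}Z$ show that these $\rho(\rho+1)/2$ equations have independent differentials.

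(c) The dimension counts in (b) give $\dim\mathcal N_\theta=(n-\rho)(N-\rho-d)=(n-\rho)\nu$. The displayed space has this dimension and lies in $\ker\mathcal D_\theta$. It remains to show that it is orthogonal to every $V'\in T_\theta\mathcal M_\rho$.

Let $\Pi$ project onto $\ker\theta$. Constancy of the rank gives $QV'\Pi=0$, and $\mathcal D_\theta V'=0$ gives $QV'J=QV'J\Pi$. Thus
$$0=QV'\Pi=QV'J(\Pi J\Pi).$$
So $QV'Jb_i=0$ for all $i$, as required. The two identities for $V$ follow from the definition of the $b_i$. ∎

**Lemma 11.** *If $\delta<1/3$, $\nabla L(Z)=0$ and $\nabla^2L(Z)\succeq0$, then $E=0$.*

*Proof.* We have $RZ=0$, so $RM=0$. Suppose $\lambda_{\min}(R)=-(1+\delta)\tau<0$, with unit eigenvector $v$. Then $v\perp\operatorname{col}Z$. Taking $V=vb^\top J$ in (2), for arbitrary $b$, gives $Z^\top Z\succeq\tau J$.

Count the positive eigenvalues of $\begin{pmatrix}\tau I&Z\\Z^\top&J\end{pmatrix}$ using its two Schur complements. One count is $n$. The other is $p$ plus the number of positive eigenvalues of $\tau I-M$. So $M$ has $p$ eigenvalues that are at least $\tau$. Likewise, if $\lambda_{\max}(R)>0$, then $M$ has $q$ eigenvalues that are at most $-\lambda_{\max}(R)/(1+\delta)$.

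By the Hoffman–Wielandt inequality, $M$ is therefore a nearest matrix to $M-R/(1+\delta)$ among symmetric matrices with at most $p$ positive and $q$ negative eigenvalues. Comparing with $M^\star$ gives $2\|e\|^2\le(1+\delta)\|E\|_F^2$. Since $2(1-\delta)>1+\delta$, the RIP forces $E=0$. ∎

**Lemma 12.** *For every bounded set of initial points, there is $\eta_0>0$ such that all trajectories from that set are stable when $\eta\le\eta_0$.*

*Proof.* Let $K$ bound $L$ and $\|X^\top Y\|_F$ on the set. We have the identity
$$\|ZZ^\top\|_F^2=\|M\|_F^2+4\|X^\top Y\|_F^2.$$
Together with the RIP, it shows that $\{L\le K,\ \|X^\top Y\|_F\le2K\}$ lies in a Frobenius ball of some radius $b$. Choose $\eta_0\le1$ so that $\eta_0\|\nabla L\|_F\le1$ and $\eta_0\|\nabla^2L\|<1$ on the closed ball of radius $b+1$.

If $Z_0,\dots,Z_t$ lie in the smaller ball, then (5) holds for each of these steps. So $L(Z_{t+1})\le K$. By (4) and (5),
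$$\|X_{t+1}^\top Y_{t+1}\|_F\le K+\frac{\eta^2}2\sum_{i\le t}\|\nabla L(Z_i)\|_F^2\le K+\eta L(Z_0)\le2K.$$
Hence $Z_{t+1}$ lies in the smaller ball too. ∎
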